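\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{\hat\sigma}

\begin{document}

\title{\Large\bf Admissible volatilities and optimal a priori constants for
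mean-field anticipated BSDEs driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns mean-field anticipated backward stochastic differential
equations driven by fractional Brownian motion with $H>1/2$, whose data and
solutions are functions of $\eta_t=\int_0^t\sigma_s\,dB^H_s$.
First, for bounded Borel $\sigma$, we prove that all Lipschitz equations of this
kind are solvable if and only if $\sigma$ does not change sign. An a priori
estimate then holds, in a suitable norm for $Z$, with a constant independent of
$\sigma$.
Next, the same condition is shown to be necessary and sufficient for the
comparison theorem. For generators with no mean-field or anticipated terms we
compute the best $L^2$ stability constant valid for all such $\sigma$. Its
logarithm is quadratic in the Lipschitz constant.
Finally, for generators that are $C$-Lipschitz in mean square and contain no
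anticipated $Z$, the logarithm of the best $\sigma$-independent a priori constant
is shown to be asymptotic to $\Lambda_HTC^{1/(1-H)}$ as $C\to\infty$, with
$\Lambda_H$ explicit. The lower bound comes from a generator linear in
$\E[Z_t]$.
\end{abstract}

\textbf{Keywords}: Mean-field BSDE; Anticipated BSDE; Fractional Brownian motion;
Degenerate volatility; Optimal constant.

\textbf{2020 Mathematics Subject Classification}: 60H10, 60G22, 60H07.

\section{Introduction}

Fix $H\in(1/2,1)$. The fractional Brownian motion (fBm) with Hurst parameter $H$
is the centered Gaussian process $B^H$ with $B^H_0=0$ and
\[
\E|B^H_t-B^H_s|^2=|t-s|^{2H},\qquad t,s\ge0.
\]
Its increments are positively correlated, with covariance density
$\phi(t-s)=H(2H-1)|t-s|^{2H-2}$.

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux
and Peng \cite{PP}. Mean-field BSDEs were developed by Buckdahn, Li and Peng
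\cite{BLP}, and anticipated BSDEs by Peng and Yang \cite{PY}. For equations
driven by fBm, Hu and Peng \cite{HP} and Maticiuc and Nie \cite{MN} constructed
solutions that are functions of a forward process $\eta$ with deterministic
volatility $\sigma$. Hu, Ocone and Song \cite{HOS} proved a comparison theorem,
and Wen and Shi \cite{WS} added anticipated terms. Douissi, Wen and Shi
\cite{DWS} combined the mean-field and anticipated features. Their Theorem 3.3
concerns existence, uniqueness and an a priori estimate, and their Theorem 4.1
concerns comparison. Generators with delay were studied later in \cite{Wen,ZMI}.

Following \cite{MN}, the paper \cite{DWS} requires $\sigma$ to be differentiable
and nowhere zero. This provides a constant $M$, depending on $\sigma$, such that
\begin{equation}\label{M}
\frac{t^{2H-1}}{M}\le\frac{\hs_t}{\sigma_t}\le Mt^{2H-1},
\qquad\text{where }\ \hs_t=\int_0^t\phi(t-r)\sigma_r\,dr.
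\end{equation}
For a large Lipschitz constant $C$, the resulting a priori constant is of size
$\exp(O(MC^2))$. We ask how far the hypothesis on $\sigma$ can be weakened,
whether $M$ can be removed from the estimate, and at what price.

Let $\sigma$ be any bounded Borel function, let
$\eta_t=\int_0^t\sigma_s\,dB^H_s$, and consider
\begin{equation}\label{eq}
\left\{\begin{aligned}
&Y_t=g_T+\int_t^TF(s,Y_s,Z_s,Y_{s+\delta(s)},Z_{s+\zeta(s)})\,ds
      -\int_t^TZ_s\,dB^H_s, &&t\in[0,T];\\
&Y_t=g_t,\qquad Z_t=h_t, &&t\in(T,T+K].
\end{aligned}\right.
\end{equation}
The stochastic integral is the divergence. The generator $F$ acts on random
variables, so it may depend on their laws, and it is $C$-Lipschitz in mean
square. At each time $t$, the data, the value of the generator and the solution
are functions of $\eta_t$. We prove three results.

First, \eqref{eq} is solvable for all such data if and only if $\sigma$ does not
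change sign on $[0,T]$. In that case the solution is unique and satisfies an
estimate whose constant does not depend on $\sigma$ (Theorem \ref{exist}). The
weighted $L^2$ norm of $Z$ used in \cite{DWS} has to be replaced for this purpose
(Remark \ref{norm}). If $\sigma$ changes sign, the equation with generator
$(1+\eta_t^2)^{-1}$ and zero terminal value has no adapted square integrable
solution (Theorem \ref{nonexist}). The comparison theorem has exactly the same
range of validity (Theorem \ref{comp}).

Second, let the generator be a function $f(t,\eta_t,Y_t,Z_t)$ with Lipschitz
constants $C_0$ in $y$ and $C$ in $z$. Then the best $L^2$ Lipschitz constant of
the map from $g_T$ to $Y_0$, over all such $f$ and all $\sigma$ of one sign, is
\begin{equation}\label{kappa}
\exp\Big(C_0T+\frac{\kappa_H}{2}C^2T^{2-2H}\Big),\qquad
\kappa_H=\frac{\Gamma(3/2-H)}{2H\,\Gamma(H+1/2)\,\Gamma(3-2H)}
\end{equation}
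(Theorem \ref{local}).

Third, no bound of the form $\exp(O(C^2))$ holds uniformly in $\sigma$ once
mean-field terms are allowed. Let $\cR(C)$ be the best $\sigma$-independent a
priori constant for generators that do not involve $Z_{t+\zeta(t)}$. Then
(Theorem \ref{rate})
\begin{equation}\label{Lambda}
\lim_{C\to\infty}\frac{\log\cR(C)}{C^{1/(1-H)}}=\Lambda_HT,\qquad
\Lambda_H=(1-H)\bigg(\frac{H^H}{\sqrt{H\Gamma(2H)}}\bigg)^{1/(1-H)}.
\end{equation}
At $H=1/2$ the exponents in \eqref{kappa} (with $C_0=0$) and in \eqref{Lambda}
both reduce to the Brownian value $C^2T/2$. For $H>1/2$ they have different
orders in $C$.

Apart from \cite{DWS,MN}, the closest earlier work is that of Bender \cite{B}. He
solves BSDEs driven by Gaussian processes with increasing variance by a
deterministic time change of a Brownian BSDE, and we borrow this transfer in
Section 4. It does not by itself give our results, because the transferred
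Lipschitz coefficient need not be square integrable (Example \ref{flat}). Bender
and Viitasaari \cite{BV} showed that a linear fractional BSDE has no solution for
some square integrable terminal value, because the quasi-conditional expectation
is unbounded. Theorem \ref{nonexist} rests on the same phenomenon, but uses one
explicit smooth generator for all sign-changing $\sigma$.

Section 2 collects preliminaries. Section 3 treats well-posedness, Section 4
stability and comparison, and Section 5 the optimal constant.

\section{Preliminaries}

\subsection{Fractional Brownian motion}

We refer to Nualart \cite{N} for background. Let $(\cF_t)$ be the filtration of
$B^H$, and write $|\xi|_2=(\E\xi^2)^{1/2}$. Functions defined on a subinterval of
$[0,T+K]$ are extended by zero. Let $\cH$ be the completion of the step functions
under the norm
\[
\|k\|^2=\iint\phi(r-s)k_rk_s\,dr\,ds
       =c_H\int_\R|\widehat k(\omega)|^2|\omega|^{1-2H}d\omega,
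\]
where $\widehat k$ is the Fourier transform. The space $\cH$ contains every Borel
$k$ with $\|\,|k|\,\|<\infty$. Since $\phi>0$, the norm is monotone on
nonnegative functions. For a measurable process $Z$ put
\[
[Z]=\bigg(\int_0^T\!\!\int_0^T\phi(r-s)\,|Z_r|_2\,|Z_s|_2\,dr\,ds\bigg)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\E\|Z\one_{[t,T]}\|^2\le[Z]^2$. When we write
$\int_t^TZ_s\,dB^H_s$, we mean that $[Z]<\infty$ and that $Z\one_{[t,T]}$ lies in
the domain of the divergence. The divergence is a closed operator from
$L^2(\Omega;\cH)$ to $L^2(\Omega)$.

\begin{proposition}\label{shift}
Let $\psi$ be piecewise H\"older continuous of order $2H-1$ on $[0,T]$. There is
a probability $\PP^\psi$, with square integrable density, under which
$B^H_t-\int_0^t\psi_s\,ds$ is an fBm, and
\begin{equation}\label{dual}
\E^\psi\int_t^TZ_s\,dB^H_s=\int_t^T\psi_s\,\E^\psi[Z_s]\,ds.
\end{equation}
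\end{proposition}

\begin{proof}
Up to a constant, $\int|\widehat\psi|^2|\omega|^{2H-1}d\omega$ equals
$\iint|\psi_r-\psi_s|^2|r-s|^{-2H}dr\,ds$, which is finite. So
$k\mapsto\int k\psi$ is continuous on $\cH$ and is represented by some $l\in\cH$.
Take the Cameron--Martin density $\exp(B^H(l)-\|l\|^2/2)$. Its Malliavin
derivative is the density times $l$, so \eqref{dual} is the duality that defines
the divergence.
\end{proof}

\begin{proposition}[Norros, Valkeila and Virtamo \cite{NVV}]\label{nvv}
Let $k^*_t=(t(r-t))^{1/2-H}$ on $(0,r)$. Then
$\int_0^r\phi(t-s)k^*_s\,ds=2H\,\Gamma(H+1/2)\,\Gamma(3/2-H)$ for all
$t\in(0,r)$.
\end{proposition}

Since $\int_0^rk^*=r^{2-2H}\Gamma(3/2-H)^2/\Gamma(3-2H)$, the Cauchy--Schwarz
inequality in $\cH$ gives, for every interval $I$ and every Borel $k\ge0$,
\begin{equation}\label{embed}
\int_Ik_t\,dt\le\sqrt{\kappa_H}\,|I|^{1-H}\|k\one_I\|.
\end{equation}
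Equality holds for $I=[0,r]$ and $k=k^*$.

\subsection{The forward process}

Throughout, $\sigma$ is a bounded Borel function on $[0,T+K]$. The forward process
of \cite{DWS} also has a deterministic part. We omit it, since it does not change
the class of functions of $\eta_t$. Put
\[
S(t)=\int_0^t\sigma_r\,dr,\qquad
V(t)=\E\eta_t^2=\int_0^t2\sigma_r\hs_r\,dr.
\]
The function $\hs$ is continuous, and $V(t)=0$ only if $\sigma=0$ a.e.\ on
$[0,t]$. We say that $\sigma$ \emph{has one sign} if $\sigma\ge0$ a.e.\ on
$[0,T]$ or $\sigma\le0$ a.e.\ on $[0,T]$. Otherwise $\sigma$ \emph{changes sign}.

\begin{lemma}\label{rigid}
$V$ is nondecreasing on $[0,T]$ if and only if $\sigma$ has one sign.
\end{lemma}

\begin{proof}
If $\sigma$ has one sign, then $\sigma\hs\ge0$ a.e. Conversely, assume
$\sigma\hs\ge0$ a.e. We use the extremum principle for fractional derivatives
(cf.\ \cite{L}). Integration by parts gives
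\[
\hs_t=\phi(t)S(t)+\int_0^t|\phi'(t-r)|\,(S(t)-S(r))\,dr.
\]
Call $t$ a record if $S(t)=\max_{[0,t]}S>0$. At a record $\hs_t>0$. Hence
$\sigma\ge0$ a.e.\ on a right neighbourhood of $t$, and the points of this
neighbourhood are records. The records in $[t,T]$ form a closed set, so every
time after a record is a record.

If $S(r)>0$, there is a record in $[0,r]$. So $S$ is nondecreasing on $[r,T]$ and
$S(T)>0$. Likewise, $S(r)<0$ forces $S(T)<0$. Thus $S$ has one sign, say $S\ge0$.
For $r<r'$ we then have $S(r)\le S(r')$, whether $S(r)=0$ or $S(r)>0$. Therefore
$\sigma\ge0$ a.e.
\end{proof}

When $\sigma$ has one sign we assume $\sigma\ge0$ on $[0,T]$, replacing
$(\sigma,B^H,Z)$ by its negative if necessary. In that case
\begin{equation}\label{hs}
\hs_t\ge\phi(T)S(t),\qquad t\in[0,T].
\end{equation}
The next inequality will take the place of \eqref{M}. We use the convention
$0\cdot\infty=0$.

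\begin{lemma}\label{mono}
If $\sigma\ge0$, $s\le T$ and $a:[0,s]\to[0,\infty]$ is nondecreasing, then
$\|\sigma a\|^2\le\int_0^sa^2\,dV$.
\end{lemma}

\begin{proof}
We have
$\|\sigma a\|^2=2\int_0^s\sigma_ta_t\int_0^t\phi(t-r)\sigma_ra_r\,dr\,dt
\le2\int_0^s\sigma_t\hs_ta_t^2\,dt$.
\end{proof}

Define the Hermite polynomials by
$\sum_n\theta^n\mathrm{He}_n(x,v)/n!=e^{\theta x-\theta^2v/2}$, and put
$\eta_t^{\diamond n}=\mathrm{He}_n(\eta_t,V(t))$. This is the multiple Wiener
integral of $(\sigma\one_{[0,t]})^{\otimes n}$. The divergence acts on chaos
kernels by symmetrization, so for every $\sigma$,
\begin{equation}\label{ito}
\eta_s^{\diamond n}-\eta_t^{\diamond n}
=\int_t^sn\sigma_r\eta_r^{\diamond(n-1)}\,dB^H_r,\qquad t\le s.
\end{equation}
Let $L^2(\eta_s)$ be the space of square integrable functions of $\eta_s$. Each
$\xi\in L^2(\eta_s)$ satisfies
\begin{equation}\label{herm}
\xi=\sum_{n\ge0}c_n\eta_s^{\diamond n},\qquad
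|\xi|_2^2=\sum_{n\ge0}n!\,c_n^2V(s)^n,\qquad
\E^\psi\xi=\sum_{n\ge0}c_n\Big(\int_0^s\sigma_r\psi_r\,dr\Big)^n
\end{equation}
for unique coefficients $c_n=c_n(\xi)$. If $V(s)=0$, we take $c_n=0$ for
$n\ge1$. A process is called \emph{Markovian} if its values are square integrable
and it has the form $\varphi(t,\eta_t)$ with $\varphi$ Borel. Equivalently, its
value at each $t$ lies in $L^2(\eta_t)$ and its coefficients are Borel in $t$.

\section{Well-posedness}

As in \cite{DWS}, $\delta$ and $\zeta$ are nonnegative continuous functions on
$[0,T]$ with $t+\delta(t)\le T+K$ and $t+\zeta(t)\le T+K$. There is a constant
$L$ such that, for all Borel $m\ge0$ and $t\in[0,T]$,
\begin{equation}\label{delay}
\max\bigg\{\int_t^Tm(s+\delta(s))\,ds,\ \int_t^Tm(s+\zeta(s))\,ds\bigg\}
\le L\int_t^{T+K}m(s)\,ds.
\end{equation}
Let $\cL$ be the Banach space of Markovian processes $f$ with
$\int_0^T|f_t|_2\,dt<\infty$. We make two assumptions.

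\begin{itemize}
\item[(A1)] $g$ and $h$ are Markovian on $[T,T+K]$, and
$\int_T^{T+K}(|g_t|_2+|h_t|_2)\,dt<\infty$.
\item[(A2)] $F(t,\cdot)$ maps
$L^2(\eta_t)^2\times L^2(\eta_{t+\delta(t)})\times L^2(\eta_{t+\zeta(t)})$ into
$L^2(\eta_t)$, and yields a Markovian process when Markovian processes are
substituted. Moreover $F(\cdot,0)\in\cL$, and for some $C>0$,
\[
|F(t,\xi_1,\dots,\xi_4)-F(t,\bar\xi_1,\dots,\bar\xi_4)|_2
\le C\sum_{i=1}^4|\xi_i-\bar\xi_i|_2.
\]
\end{itemize}

\begin{definition}
A solution of \eqref{eq} is a pair $(Y,Z)$ of Markovian processes with
$\int_0^T|Y_t|_2\,dt<\infty$ and $[Z]<\infty$ that satisfies \eqref{eq} for every
$t$. The process $Z$ is identified up to null sets.
\end{definition}

\begin{remark}
Assumption (A2) covers the generators
\[
\E'\big[f(t,\eta_t,Y'_t,Z'_t,Y_t,Z_t,Y'_{t+\delta(t)},Z'_{t+\zeta(t)})\big]
\]
with $f$ Lipschitz in its last six variables and $f(\cdot,\eta,0)\in\cL$. Here
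primes denote independent copies, which $\E'$ integrates out. More generally, the
Lipschitz condition (H2) of \cite{DWS} implies the one in (A2), with constant
$2C$. The requirement that the generator be a function of $\eta_t$ is a real
restriction. It allows $\E[Y_{t+\delta(t)}\mid\eta_t]$, but in general not
$\E[Y_{t+\delta(t)}\mid\cF_t]$. The iteration in \cite{DWS} needs it as well,
because its linear step is stated for generators $f(t,\eta_t)$.
\end{remark}

\subsection{Volatilities of one sign}

We start with the equation
\begin{equation}\label{lin}
Y_t=\xi+\int_t^Tf_s\,ds-\int_t^TZ_s\,dB^H_s,\qquad
\xi\in L^2(\eta_T),\quad f\in\cL.
\end{equation}
For $\sigma\ge0$, $t\le s\le T$ and
$\xi=\sum c_n\eta_s^{\diamond n}\in L^2(\eta_s)$, put
\[
P_{t,s}\xi=\sum_{n\ge0}c_n\eta_t^{\diamond n},\qquad
Q_{t,s}\xi=\one_{\{V(t)<V(s)\}}\sum_{n\ge1}nc_n\eta_t^{\diamond(n-1)}.
\]
Then $P_{t,s}\xi$ is continuous in $t$ and $|P_{t,s}\xi|_2\le|\xi|_2$. The
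function $a_t=(\sum_{n\ge1}n\,n!\,c_n^2V(t)^{n-1})^{1/2}$ satisfies
\begin{equation}\label{a}
a\text{ is nondecreasing},\qquad
\int_0^sa^2\,dV\le|\xi|_2^2,\qquad
\sigma_t|Q_{t,s}\xi|_2=\sigma_ta_t\ \text{ for a.e. }t\le s.
\end{equation}
For the last property, note that $V(s)-V(t)\ge\|\sigma\one_{[t,s]}\|^2$. So
$V(t)=V(s)$ forces $\sigma=0$ a.e.\ on $[t,s]$.

\begin{proposition}\label{linear}
For every $\sigma$, equation \eqref{lin} has at most one solution. If
$\sigma\ge0$, a solution is given by
\begin{equation}\label{rep}
Y_t=P_{t,T}\xi+\int_t^TP_{t,s}f_s\,ds,\qquad Z_t=\sigma_tQ_t,\qquad
Q_t=Q_{t,T}\xi+\int_t^TQ_{t,s}f_s\,ds.
\end{equation}
Each of $\sup_t|Y_t|_2$, $[Z]$ and $(\int_0^T|Q_t|_2^2\,dV(t))^{1/2}$ is at most
$|\xi|_2+\int_0^T|f_s|_2\,ds$.
\end{proposition}

\begin{proof}
For uniqueness, let $\xi=0$ and $f=0$. By \eqref{dual}, $\E^\psi Y_t=0$ for every
step function $\psi$ vanishing after $t$. If $V(t)>0$, then $\int_0^t\sigma\psi$
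takes every real value, and \eqref{herm} gives $Y_t=0$. If $V(t)=0$, then
$Y_t=\E Y_t=0$. Applying \eqref{dual} again, we find that for a.e.\ $s$,
$\E^\psi Z_s=0$ for all step functions $\psi$ with rational jump times and
nonzero rational values. When $V(s)>0$, the corresponding numbers
$\int_0^s\sigma\psi$ are dense in $\R$. Hence $Z_s=0$ in the same way.

Now let $\sigma\ge0$ and $\xi\in L^2(\eta_s)$. By \eqref{a} and Lemma \ref{mono},
$[\sigma Q_{\cdot,s}\xi]\le|\xi|_2$. The identity
\[
\xi-P_{t,s}\xi=\int_t^s\sigma_rQ_{r,s}\xi\,dB^H_r
\]
holds for polynomial $\xi$ by \eqref{ito}, and for all $\xi$ because the
divergence is closed. Apply it to the terminal value and to each $f_s$, and
integrate in $s$. A closed operator commutes with Bochner integrals, so
\eqref{rep} solves \eqref{lin}. The bounds follow from Minkowski's inequality.
\end{proof}

Put
\[
\Theta=|g_T|_2+\int_0^T|F(t,0)|_2\,dt+\int_T^{T+K}(|g_t|_2+|h_t|_2)\,dt,
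\]
and let $C_1=(1+L)C$ and $D=1+C_1(1+T+\sqrt{\kappa_H}\,T^{1-H})$.

\begin{theorem}\label{exist}
Let $\sigma$ have one sign, and assume {\rm(A1)} and {\rm(A2)}. Then \eqref{eq}
has a unique solution, and
\begin{equation}\label{est}
\sup_{t\le T}|Y_t|_2+[Z]\le R\,\Theta
\end{equation}
with $R=6De^{\mu T}$ and $\mu=4C_1+(8\sqrt{\kappa_H}\,C_1)^{1/(1-H)}$. In
particular, $R$ does not depend on $\sigma$.
\end{theorem}

\begin{proof}
For $f\in\cL$, let $(Y^f,Z^f)$ solve \eqref{lin} with $\xi=g_T$, and extend it by
$(g,h)$ after $T$. Define
\[
\Phi(f)_t=F(t,Y^f_t,Z^f_t,Y^f_{t+\delta(t)},Z^f_{t+\zeta(t)}).
\]
By \eqref{embed}, \eqref{delay} and Proposition \ref{linear}, $\Phi$ maps $\cL$
into itself, its fixed points correspond exactly to the solutions of \eqref{eq},
and
\begin{equation}\label{Phi0}
\int_0^T|\Phi(0)_t|_2\,dt\le D\Theta.
\end{equation}
Take two elements of $\cL$ and denote differences by $\Delta$. By \eqref{rep},
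\begin{equation}\label{diff}
|\Delta Y_t|_2\le\int_t^T|\Delta f_s|_2\,ds,\qquad
|\Delta Z_t|_2\le\int_t^T\sigma_ta^s_t\,ds,
\end{equation}
where $a^s$ is the function in \eqref{a} associated with $\Delta f_s$. Cut
$[0,s]$ into intervals of length at most $1/\mu$, starting from $s$, and apply
\eqref{embed} on each. With Lemma \ref{mono} and $\sum_{j\ge0}e^{-j}<2$, this
gives
\[
\int_0^se^{\mu t}\sigma_ta^s_t\,dt
\le2\sqrt{\kappa_H}\,\mu^{H-1}e^{\mu s}\|\sigma a^s\|
\le2\sqrt{\kappa_H}\,\mu^{H-1}e^{\mu s}|\Delta f_s|_2.
\]
Equip $\cL$ with the norm $\int_0^Te^{\mu t}|f_t|_2\,dt$. The weight is
increasing, so \eqref{delay} applies to the anticipated terms. By \eqref{diff}
and Fubini's theorem, the Lipschitz constant of $\Phi$ is at most
\[
C_1\big(\mu^{-1}+2\sqrt{\kappa_H}\,\mu^{H-1}\big)\le\tfrac12.
\]
Hence $\Phi$ has a unique fixed point $f$, and \eqref{Phi0} gives
$\int_0^T|f_t|_2\,dt\le2e^{\mu T}D\Theta$. Proposition \ref{linear} now yields
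\eqref{est}.
\end{proof}

\begin{remark}\label{norm}
The norm for $Z$ in \cite{DWS} is $(\int t^{2H-1}|Z_t|_2^2\,dt)^{1/2}$. It
dominates a constant multiple of $[Z]$, because
$2z_rz_s\le(r/s)^Hz_r^2+(s/r)^Hz_s^2$ and $\int_0^\infty\phi(s-r)(s/r)^Hdr$ is a
finite multiple of $s^{2H-1}$. So our class for $Z$ contains the one in
\cite{DWS}.

However, that norm admits no bound independent of $\sigma$. Take $F=0$, $Y=\eta$
and $Z_t=\sigma_t=u(nt)$, where $u$ is smooth, positive, $1$-periodic and of mean
one. As $n\to\infty$,
\[
|Y_T|_2^2\to T^{2H},\qquad
\int_0^Tt^{2H-1}Z_t^2\,dt\to\frac{T^{2H}}{2H}\int_0^1u^2,
\]
and $\int_0^1u^2$ can be arbitrarily large.
\end{remark}

\begin{example}\label{flat}
Let $\sigma_t=\exp(-t^{-p})$ with $(p+1)(2H-1)\ge1$. Since $\log\sigma$ is
concave, $\sigma_r\le\sigma_t\exp(-pt^{-p-1}(t-r))$ for $r\le t$. Hence
$\hs_t/\sigma_t\le H\Gamma(2H)(t^{p+1}/p)^{2H-1}$ and
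\[
\int_0^T\frac{\sigma_t}{\hs_t}\,dt=\infty.
\]
Up to a factor, this integral is the Gronwall exponent of the energy method. It
is also, up to a factor, the squared $L^2(dV)$ norm of the Lipschitz coefficient
$C/(2\hs)$ of the time-changed Brownian equation. Theorem \ref{exist} applies
nonetheless.
\end{example}

\subsection{Volatilities that change sign}

In the next theorem, $Y$ and $Z$ need not be Markovian and $Z$ need not be
adapted.

\begin{theorem}\label{nonexist}
If $\sigma$ changes sign, there is no pair $(Y,Z)$ with $Y_t\in L^2(\cF_t)$ and
$[Z]<\infty$ such that
\[
Y_t=\int_t^T\frac{ds}{1+\eta_s^2}-\int_t^TZ_s\,dB^H_s
\qquad\text{for a.e. }t\in[0,T].
\]
\end{theorem}

\begin{proof}
Suppose there is such a pair. By Lemma \ref{rigid}, the set of $t$ with
$V(t)>\min_{[t,T]}V$ is open and nonempty. Fix such a $t$ at which the equation
holds. Then $V>0$ on $[t,T]$, and there are $v<V(t)$ and an open interval
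$J\subset(t,T)$ on which $V\le v$.

The function $\psi_r=\one_{[0,t]}(r)\int_0^t\phi(r-q)\sigma_q\,dq$ is piecewise
H\"older of order $2H-1$, since $\sigma$ is bounded. For $r\le t$ we have
$\int_0^r\psi=\E[B^H_r\eta_t]$. So for real $\theta$, the measures
$\PP^{\theta\psi}$ and $e^{\theta\eta_t-\theta^2V(t)/2}\PP$ agree on $\cF_t$.
Under $\PP^{\theta\psi}$, the stochastic integral has mean zero by \eqref{dual},
and $\eta_s$ has law $N(\theta V(t),V(s))$ for $s\ge t$. Since
$(1+x^2)^{-1}=\int_0^\infty e^{-\omega}\cos(\omega x)\,d\omega$, we obtain
\[
\E\big[Y_te^{\theta\eta_t-\theta^2V(t)/2}\big]
=\int_t^T\!\!\int_0^\infty e^{-\omega-V(s)\omega^2/2}
 \cos(\theta V(t)\omega)\,d\omega\,ds.
\]
Both sides are entire in $\theta$. Put $\theta=iy$ with $y>0$. The left side has
modulus at most $|Y_t|_2\,e^{y^2V(t)/2}$. The integrand on the right is positive.
Keeping only $s\in J$ and $\omega\in[y,y+1]$, we see that the right side is at
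least
\[
\tfrac12|J|\exp\big(y^2V(t)-\tfrac12v(y+1)^2-y-1\big).
\]
Since $v<V(t)$, these bounds are incompatible for large $y$.
\end{proof}

\section{Comparison theorem}

We derive comparison from a sharp one-sided stability estimate. A direct use of
Girsanov's theorem would cost the integral in Example \ref{flat}. But only the
law at one time is needed, so a drift acting early may be postponed to a time
when it is cheaper. The best schedule is given by a convex minorant, as in
Halperin's level function \cite{Ha}.

\begin{lemma}\label{postpone}
Let $\sigma\ge0$, $t<s\le T$ and $S(t)>0$. On a space with a filtration
$(\cG_r)$, let $X'$ be a continuous martingale on $[t,s]$ with
$d\langle X'\rangle=dV$. Let $X_r=X'_r+\int_t^r\beta_q\sigma_q\,dq$, where
$\beta$ is progressive and $|\beta|\le C$. Then for Borel $\varphi\ge0$,
\[
\big(\E[\varphi(X_s)\mid\cG_t]\big)^2
\le e^{\kappa_HC^2(s-t)^{2-2H}}\,\bar\varphi(X_t),
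\]
where $\bar\varphi(x)$ is the integral of $\varphi^2$ against the law
$N(x,V(s)-V(t))$.
\end{lemma}

\begin{proof}
We may assume $V(t)<V(s)$. By \eqref{hs}, the relation
$\Sigma(V(r))=S(r)-S(t)$ defines a nondecreasing Lipschitz function $\Sigma$ on
$[V(t),V(s)]$. Its greatest convex minorant $\Sigma_*$ is nondecreasing and
Lipschitz, agrees with $\Sigma$ at both endpoints, and is affine on each
component of $\{\Sigma_*<\Sigma\}$. Therefore
\[
\int\Sigma_*'\,d(\Sigma-\Sigma_*)=-\int(\Sigma-\Sigma_*)\,d\Sigma_*'=0.
\]
Put $\theta_r=\Sigma_*'(V(r))$ on $[t,s]$, using a one-sided derivative, and
$\theta=0$ on $[0,t)$. Then $\theta$ is bounded, nonnegative and nondecreasing.
The last identity, \eqref{embed} and Lemma \ref{mono} give
\[
I:=\int_t^s\theta^2\,dV=\int_t^s\theta_r\sigma_r\,dr
\le\sqrt{\kappa_H}\,(s-t)^{1-H}\|\sigma\theta\|
\le\sqrt{\kappa_H}\,(s-t)^{1-H}\sqrt I.
\]
Thus $I\le\kappa_H(s-t)^{2-2H}$.

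Let $j(r)=\inf\{q\ge t:S(q)-S(t)\ge\Sigma_*(V(r))\}$. Then $j(r)\le r$, and $j$
maps the measure $\theta\,dV$ to the measure $\sigma_q\,dq$ on $[t,s]$. Hence
$\vartheta_r=\beta_{j(r)}\theta_r$ is progressive and
\[
X_s=X'_s+\int_t^s\vartheta\,dV,\qquad\int_t^s\vartheta^2\,dV\le C^2I.
\]
Let $\mathcal D=\exp(-\int_t^s\vartheta\,dX'-\frac12\int_t^s\vartheta^2dV)$. By
Girsanov's theorem, $\E[\mathcal D\varphi(X_s)^2\mid\cG_t]=\bar\varphi(X_t)$.
Also $\E[\mathcal D^{-1}\mid\cG_t]\le e^{C^2I}$. The conditional Cauchy--Schwarz
inequality completes the proof.
\end{proof}

\begin{theorem}\label{local}
Let $\sigma$ have one sign. For $i=1,2$, let $f_i(t,x,y,z)$ be Borel,
$C_0$-Lipschitz in $y$ and $C$-Lipschitz in $z$, with
$f_i(\cdot,\eta,0,0)\in\cL$. Let $(Y^i,Z^i)$ solve the equation with generator
$f_i(t,\eta_t,Y_t,Z_t)$ and terminal value $\xi^i\in L^2(\eta_T)$. Put
\[
e_s=(f_1-f_2)(s,\eta_s,Y^2_s,Z^2_s),\qquad
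G(r)=\exp\Big(C_0r+\frac{\kappa_H}2C^2r^{2-2H}\Big).
\]
Then for all $t\in[0,T]$,
\begin{equation}\label{stab}
|(Y^1_t-Y^2_t)^+|_2\le G(T-t)\,|(\xi^1-\xi^2)^+|_2
 +\int_t^TG(s-t)\,|e_s^+|_2\,ds.
\end{equation}
The same holds with absolute values in place of positive parts. For $t=0$ and
$f_1=f_2$, the constant $G(T)$ is the smallest one valid for all $\sigma$, even
if $\sigma$ is restricted to smooth positive functions.
\end{theorem}

\begin{proof}
Following \cite{B}, let $X_t=W_{V(t)}$ for a Brownian motion $W$, and let
$(\cG_t)$ be the filtration of $X$. For $\xi=\varphi(\eta_t)$ write
$\tilde\xi=\varphi(X_t)$, which has the same law. The martingales
$\mathrm{He}_n(X_t,V(t))$ satisfy \eqref{ito} with $dX$ in place of
$\sigma\,dB^H$. So the proof of Proposition \ref{linear}, with It\^o's isometry,
shows that the processes \eqref{rep} satisfy
\[
\tilde Y_t=\tilde\xi+\int_t^T\tilde f_s\,ds-\int_t^T\tilde Q_s\,dX_s,
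\qquad\E\int_0^T\tilde Q^2\,dV<\infty.
\]
Apply this to both solutions and subtract. The usual difference quotients give
progressive processes with $|\alpha|\le C_0$ and $|\beta|\le C$ such that
\[
\Delta\tilde Y_t=\Delta\tilde\xi
+\int_t^T(\alpha_s\Delta\tilde Y_s+\beta_s\sigma_s\Delta\tilde Q_s+\tilde e_s)\,ds
-\int_t^T\Delta\tilde Q_s\,dX_s.
\]

Suppose first that $S(t)>0$. By \eqref{hs}, $\beta/(2\hs)$ is bounded on $[t,T]$.
Let $\QQ$ have as density the stochastic exponential of
$\int_t^T\beta/(2\hs)\,dX$, which has moments of all orders. Under $\QQ$, the
process $X_s-\int_t^s\beta_r\sigma_r\,dr$ is a martingale with bracket $dV$, and
\[
\Delta\tilde Y_t=\E^\QQ\Big[e^{\int_t^T\alpha}\Delta\tilde\xi
+\int_t^Te^{\int_t^s\alpha}\tilde e_s\,ds\Bigm|\cG_t\Big].
\]
Apply Lemma \ref{postpone} under $\QQ$ to the positive parts, or absolute values,
of $\Delta\tilde\xi$ and $\tilde e_s$. Then take $L^2$ norms, using
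$\E\bar\varphi(X_t)=|\varphi(\eta_s)|_2^2$. This gives \eqref{stab}.

Let $t_0=\max\{t\le T:S(t)=0\}$. Inequality \eqref{stab} holds at $t_0$, by
continuity in $L^2$ if $t_0<T$ and trivially if $t_0=T$. On $[0,t_0]$ the
equation for $\Delta Y$ is a deterministic linear ODE. Since
$e^{C_0(t_0-t)}G(s-t_0)\le G(s-t)$, inequality \eqref{stab} extends to $t<t_0$.

For optimality, take $f_1=f_2=C_0y+Cz$, $\xi^2=0$ and
$\xi^1=e^{\theta\eta_T-\theta^2V(T)/2}$. By \eqref{rep},
\[
Y^1_t=\exp\Big(\theta\eta_t-\tfrac12\theta^2V(t)+C_0(T-t)
      +C\theta(S(T)-S(t))\Big),\qquad Z^1_t=\theta\sigma_tY^1_t.
\]
The choice $\theta=CS(T)/V(T)$ gives
\[
\frac{Y^1_0}{|\xi^1|_2}=\exp\Big(C_0T+\frac{C^2S(T)^2}{2V(T)}\Big).
\]
Take $\sigma_t=((t+\varepsilon)(T-t+\varepsilon))^{1/2-H}$ on $[0,T]$ and let
$\varepsilon\downarrow0$. By monotone convergence and the equality case of
\eqref{embed}, $S(T)^2/V(T)\to\kappa_HT^{2-2H}$.
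\end{proof}

We now turn to the equations of \cite[Section 4]{DWS}, whose generators are
\[
\E'\big[f_i(t,\eta_t,Y_t,Z_t,Y'_{t+\delta(t)})\big],\qquad i=1,2.
\]
Here $f_i(t,x,y,z,y')$ is Borel and $C$-Lipschitz in each of $y,z,y'$, with
$f_i(\cdot,\eta,0)\in\cL$, and the terminal data $g^i$ satisfy (A1). We say that
\emph{comparison holds for $\sigma$} if the following is true for every $C$.
Whenever $f_1$ is nondecreasing in $y'$, $f_1\le f_2$, $g^1\le g^2$ and both
equations have solutions, we have $Y^1_t\le Y^2_t$ a.s.\ for every $t$.

\begin{theorem}\label{comp}
Comparison holds for $\sigma$ if and only if $\sigma$ has one sign.
\end{theorem}

\begin{proof}
Let $\sigma$ have one sign, and put
$p(t)=\sup_{t\le r\le T+K}|(Y^1_r-Y^2_r)^+|_2$, which is finite. Apply Theorem
\ref{local} to the generators
$\bar f_i(t,x,y,z)=\E f_i(t,x,y,z,Y^i_{t+\delta(t)})$. By the monotonicity of
$f_1$, we have $\bar f_1-\bar f_2\le Cp(t)$. Hence
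$p(t)\le CG(T)\int_t^Tp(s)\,ds$, and $p=0$ by Gronwall's lemma.

Let $\sigma$ change sign, and take $t$, $v$ and $J$ as in the proof of Theorem
\ref{nonexist}. Choose a smooth $\chi\ge0$ supported in $J$ with $\int\chi=1$.
Let $g^1=g^2=0$, $f_1=0$ and $f_2(s,x)=\chi(s)x^2$. Then $Y^1=0$, and by
\eqref{ito} the second equation is solved by
\[
Y^2_r=\int_r^T\chi(s)\big(\eta_r^2-V(r)+V(s)\big)\,ds,\qquad
Z^2_r=2\sigma_r\eta_r\int_r^T\chi(s)\,ds.
\]
Thus $Y^2_t\le\eta_t^2-(V(t)-v)$, which is negative with positive probability.
\end{proof}

\section{Optimal a priori constant}

Fix $H,T,K,\delta$ and $\zeta$. Let $\cR(C)$ be the smallest $R$ for which
\eqref{est} holds for all $\sigma$ of one sign, all $(g,h)$ satisfying (A1), and
all $F$ that satisfy (A2) with constant $C$ and do not depend on
$Z_{t+\zeta(t)}$. By Theorem \ref{exist}, $\cR(C)$ is finite.

\begin{theorem}\label{rate}
With $\Lambda_H$ as in \eqref{Lambda},
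\[
\lim_{C\to\infty}C^{-1/(1-H)}\log\cR(C)=\Lambda_HT.
\]
The limit is unchanged if one allows only the volatilities
$\sigma_t=e^{\lambda t}$, $\lambda>0$, and generators that are linear in
$\E[Z_t]$ and do not otherwise depend on the solution.
\end{theorem}

The two halves of the proof occupy the next two subsections. We write
\[
v_H=\int_0^\infty\phi(p)e^{-p}\,dp=H\Gamma(2H).
\]

\subsection{The upper bound}

The first lemma says that, on average, $\hs/S$ cannot be smaller than it is for
an exponential volatility. Its proof uses convexity in quantile coordinates, an
idea familiar from McCann's displacement convexity \cite{Mc}.

\begin{lemma}\label{jensen}
If $\sigma\ge0$, then
\[
\ell(t):=\int_0^t\one_{\{S(r)>0\}}
\Big(\frac{v_HS(r)}{\hs_r}\Big)^{\frac1{2-2H}}\frac{\sigma_r}{S(r)}\,dr\le T,
\qquad t\in[0,T].
\]
\end{lemma}

\begin{proof}
For $0<y\le S(T)$ let $\tau(y)=\inf\{t:S(t)\ge y\}$. The map $\tau$ is strictly
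increasing, satisfies $S(\tau(y))=y$, and sends Lebesgue measure to
$\sigma_t\,dt$. Let $\pi(dp)=v_H^{-1}\phi(p)e^{-p}dp$, a probability on
$(0,\infty)$. The substitution $x=ye^{-p}$ gives
\[
\hs_{\tau(y)}=\int_0^y\phi(\tau(y)-\tau(x))\,dx
=v_Hy\int_0^\infty\Big(\frac{\tau(y)-\tau(ye^{-p})}{p}\Big)^{2H-2}\pi(dp).
\]
The function $x\mapsto x^{2H-2}$ is convex, so Jensen's inequality yields
\[
\Big(\frac{v_Hy}{\hs_{\tau(y)}}\Big)^{\frac1{2-2H}}
\le\int_0^\infty\frac{\tau(y)-\tau(ye^{-p})}{p}\,\pi(dp).
\]
Integrate against $dy/y$. The left side gives $\ell(T)$. On the right, for
$0<\varepsilon<S(T)$,
\[
\int_\varepsilon^{S(T)}\big(\tau(y)-\tau(ye^{-p})\big)\frac{dy}y
=\int_{S(T)e^{-p}}^{S(T)}\tau(y)\frac{dy}y
 -\int_{\varepsilon e^{-p}}^{\varepsilon}\tau(y)\frac{dy}y\le Tp.
\]
Letting $\varepsilon\downarrow0$ proves the lemma.
\end{proof}

We use $\ell$ to replace the weight $e^{\mu t}$ of Theorem \ref{exist} by a
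weight adapted to $\sigma$.

\begin{lemma}\label{weight}
Let $\sigma\ge0$, $c>0$ and $0<\rho<1$. Put
\[
\mu=\rho^{-\frac H{1-H}}\Lambda_Hc^{\frac1{1-H}},\qquad
A_+=v_H\Big(\frac{\mu}{1-\rho}\Big)^{2-2H},\qquad
q=\max\Big\{1,\frac{A_+}{\phi(T)}\Big\}^{1/2}.
\]
There is a positive Borel function $w$ on $[0,T]$ with the following properties.
\begin{itemize}
\item[\rm(i)] $w(t)\le q\,w(s)$ for $t\le s$, and $\sup w\le qe^{\mu T}\inf w$.
\item[\rm(ii)] For every $s\le T$ and every nondecreasing
$a:[0,s]\to[0,\infty]$,
\[
c\int_0^sw(t)\sigma_ta_t\,dt\le w(s)\Big(\int_0^sa^2\,dV\Big)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $t_0=\max\{t\le T:S(t)=0\}$. For $t>t_0$ define
\[
A_t=\min\Big\{\frac{\hs_t}{S(t)},A_+\Big\},\qquad
U(t)=\int_{t_0}^t2A_rS(r)\sigma_r\,dr,\qquad
b(t)=\frac{U(t)}{S(t)^2},
\]
and put $b=A_+$ on $[0,t_0]$. Then $dU\le dV$. By \eqref{hs}, $A$ takes values in
$[A_+/q^2,A_+]$, and so does its average $b$. Define
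\[
w=e^{\mu\ell}\,b^{-\gamma},\qquad
\gamma=\frac12\Big(1-\frac\rho{2H}\Big)\in\Big(0,\frac12\Big).
\]
Since $\ell$ is nondecreasing with values in $[0,T]$, property (i) holds.

In (ii) we may assume $s>t_0$. Replacing $a$ by $\min\{a,n\}+1/n$ and letting
$n\to\infty$, we may also assume that $a$ is bounded and bounded away from zero.
For $t_0<t\le s$ put
\[
N(t)^2=\int_{t_0}^ta^2\,dU,\qquad m=\frac{AS^2a^2}{N^2}.
\]
The functions $N$, $b$ and $\ell$ are locally Lipschitz on $(t_0,s]$, and a.e.
\begin{equation}\label{der}
\frac{N'}N=m\,\frac\sigma S,\qquad
\frac{b'}b=2\Big(\frac Ab-1\Big)\frac\sigma S,\qquad
\frac{\sigma a}N=\sqrt{\frac mA}\;\frac\sigma S.
\end{equation}
Because $a$ is nondecreasing, $N^2\le a^2U$. That is, $m\ge A/b$.

The weighted arithmetic--geometric mean inequality
$x+y\ge(x/H)^H(y/(1-H))^{1-H}$ and the definition of $\mu$ give
\[
c\sqrt{\frac mA}\le\rho\,m^{\frac1{2H}}+\mu\Big(\frac{v_H}A\Big)^{\frac1{2-2H}}.
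\]
We bound the two terms on the right. By concavity,
$m^{1/(2H)}\le1+(m-1)/(2H)$, and so
\[
\rho\,m^{\frac1{2H}}\le m-(1-\rho)-2\gamma(m-1)
\le m-(1-\rho)-2\gamma\Big(\frac Ab-1\Big).
\]
By the definitions of $A$ and $A_+$,
\[
\mu\Big(\frac{v_H}A\Big)^{\frac1{2-2H}}
\le\mu\Big(\frac{v_HS}{\hs}\Big)^{\frac1{2-2H}}+(1-\rho).
\]
Add these bounds, multiply by $\sigma/S$ and use \eqref{der}. The result is
\[
\frac{c\,\sigma a}N\le\frac{N'}N-\gamma\frac{b'}b+\mu\ell'=\frac{(wN)'}{wN}.
\]
Thus $c\,w\sigma a\le(wN)'$. Integrate over $[t_0+\varepsilon,s]$, let
$\varepsilon\downarrow0$, and use $N(s)^2\le\int_0^sa^2\,dV$. Since $\sigma=0$
a.e.\ on $[0,t_0]$, this proves (ii).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{rate}]
Fix $\rho\in(0,1)$, and take $w$, $\mu$ and $q$ from Lemma \ref{weight} with
$c=C/\rho$. Put $\nu=4Cq/(1-\rho)$ and equip $\cL$ with the norm
\[
\|f\|_*=\int_0^Te^{\nu t}w(t)|f_t|_2\,dt.
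\]
We estimate the map $\Phi$ from the proof of Theorem \ref{exist}. Property (ii)
remains true when $w$ is multiplied by an increasing function. So \eqref{a} and
\eqref{diff} give
\[
C\|\Delta Z\|_*\le\rho\,\|\Delta f\|_*.
\]
Both $|\Delta Y_t|_2$ and $|\Delta Y_{t+\delta(t)}|_2$ are at most
$\int_t^T|\Delta f_s|_2\,ds$. By property (i), these two terms together
contribute at most
\[
\frac{2Cq}\nu\|\Delta f\|_*=\frac{1-\rho}2\|\Delta f\|_*.
\]
Hence $\Phi$ has Lipschitz constant at most $(1+\rho)/2$. By (i) and
\eqref{Phi0}, its fixed point satisfies
\[
\int_0^T|f_t|_2\,dt\le\frac{2qD}{1-\rho}\,e^{(\mu+\nu)T}\,\Theta.
\]
Proposition \ref{linear} now gives
\[
\cR(C)\le2+\frac{4qD}{1-\rho}\,e^{(\mu+\nu)T}.
\]
For fixed $\rho$ and $C\to\infty$, we have $A_+=O(C^2)$, $q=O(C)$, $D=O(C)$ and
$\nu=O(C^2)$. Since $1/(1-H)>2$, it follows that
\[
\limsup_{C\to\infty}C^{-1/(1-H)}\log\cR(C)\le\rho^{-\frac{1+H}{1-H}}\Lambda_HT.
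\]
Finally let $\rho\uparrow1$.
\end{proof}

\subsection{The lower bound and an example}

Let $\sigma_t=e^{\lambda t}$ with $\lambda>0$. Then
$\hs_t\le v_H\lambda^{1-2H}e^{\lambda t}$, and hence
\[
V(t)\le\bar V(t):=v_H\lambda^{-2H}e^{2\lambda t}.
\]
For $u(x)=x$ or $u(x)=\sin x$, consider the mean-field equation
\begin{equation}\label{ex}
Y_t=\frac{\eta_T}{\sqrt{\bar V(T)}}
+C\int_t^Tu\bigg(\frac{\eta_s}{\sqrt{\bar V(s)}}\bigg)\E[Z_s]\,ds
-\int_t^TZ_s\,dB^H_s,
\end{equation}
with $g=h=0$ on $(T,T+K]$. Since $|u(x)|\le|x|$ and $V\le\bar V$, assumption (A2)
holds with constant $C$, and $\Theta\le1$.

\begin{proposition}\label{lower}
Let $p=1$ if $u(x)=x$, and $p=e^{-1/2}$ if $u(x)=\sin x$. Take
$\lambda=(HpC/\sqrt{v_H})^{1/(1-H)}$, and assume $\lambda T\ge1$. Then the
solution of \eqref{ex} satisfies
\[
|Y_{1/\lambda}|_2\ge\frac{e^{-1/H}}{\sqrt{v_H}}
\exp\Big(\Lambda_HT(pC)^{1/(1-H)}\Big).
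\]
\end{proposition}

\begin{proof}
For $t>0$, let $y(t)=c_1(Y_t)$ be the first coefficient in \eqref{herm}. Denote
the generator process by $f$. By \eqref{rep},
\[
y(t)=\bar V(T)^{-1/2}+\int_t^Tc_1(f_s)\,ds,\qquad
\E[Z_t]=\sigma_ty(t)\ \text{ for a.e. }t.
\]
Gaussian integration by parts gives $c_1(\varphi(\eta_s))=\E\varphi'(\eta_s)$.
Also $\sigma_s/\sqrt{\bar V(s)}=\lambda^H/\sqrt{v_H}$. Therefore
\[
c_1(f_s)=\frac{C\lambda^H}{\sqrt{v_H}}\,p_s\,y(s),\qquad
p_s=\E\,u'\bigg(\frac{\eta_s}{\sqrt{\bar V(s)}}\bigg).
\]
Here $p_s=1$ in the first case and $p_s=e^{-V(s)/(2\bar V(s))}$ in the second, so
$p_s\ge p$. Our choice of $\lambda$ makes $pC\lambda^H/\sqrt{v_H}=\lambda/H$.
Solving the linear equation for $y$, we get
\[
y(t)\ge\bar V(T)^{-1/2}e^{\lambda(T-t)/H}.
\]
Since $\sigma\ge1$, we have $V(1/\lambda)\ge\lambda^{-2H}$. Hence, by
\eqref{herm},
\[
|Y_{1/\lambda}|_2\ge y(1/\lambda)\sqrt{V(1/\lambda)}
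\ge\frac{e^{-1/H}}{\sqrt{v_H}}\exp\Big(\frac{1-H}H\,\lambda T\Big).
\]
It remains to note that $\lambda(1-H)/H=\Lambda_H(pC)^{1/(1-H)}$.
\end{proof}

The case $u(x)=x$ gives the lower bound in Theorem \ref{rate} and completes its
proof.

\begin{example}
Take $u(x)=\sin x$ and $K=0$. Then \eqref{ex} lies entirely within the setting of
\cite{DWS}. The volatility is smooth and positive, the terminal function is
linear, and the generator is $\E'[f(s,\eta_s,Z'_s)]$ with
\[
f(s,x,z')=C\sin\big(x/\sqrt{\bar V(s)}\big)\,z',
\]
which is smooth and $C$-Lipschitz in $z'$. So even under the hypotheses of
\cite{DWS}, any bound $\sup_t|Y_t|_2\le R\,|g_T|_2$ with $R$ independent of
$\sigma$ must have $\log R$ at least of order $C^{1/(1-H)}$. By Theorem
\ref{local}, replacing $\E[Z_s]$ by $Z_s$ in this equation reduces the order to
at most $C^2$.
\end{example}

\begin{remark}
The extremal volatility in Proposition \ref{lower} depends on $C$. For generators
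that involve $Z_{t+\zeta(t)}$, and for the subclass with a pointwise Lipschitz
condition, Theorem \ref{exist} and Proposition \ref{lower} show that
$C^{1/(1-H)}$ is still the exact order of the logarithm of the best constant. We
have not determined the leading coefficient in those two cases.
\end{remark}

\end{document}
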